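# Generic Well Posedness in Linear Programming on the Unit Square: a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the dual linear programs

$$\mathcal P_A:\begin{cases}\inf \int c\,dx\\ \int A(s,t)\,dx(s)\ge b(t)\ \ \forall t\end{cases}\qquad\qquad \mathcal P_A^D:\begin{cases}\sup \int b\,dy\\ \int A(s,t)\,dy(t)\le c(s)\ \ \forall s,\end{cases}$$

whose unknowns are nonnegative measures on $[0,1]$. The functions $b,c$ are fixed, smooth and positive. Only the kernel $A$ varies, in the closure $\mathcal C^r$ of the smooth functions for the Hölder norm of order $r$. For noninteger $r>2$, every solvable pair outside a closed Haar null set has unique, finitely supported solutions, whose atoms are locally Lipschitz functions of $A$. For $0\le r\le2$ and for $r=\infty$ this is false: the solvable pairs with no finitely supported solution contain a translate of every compact set. The integers $r\ge3$ are left open.

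**Key words:** *well posedness, infinite linear programming, games on the unit square, Haar null sets*

**Mathematics Subject Classification:** *49K40, 90C05, 90C31, 91A05*

## 1 Introduction

An optimization problem is called well posed when it has a single solution, which reacts mildly to changes of the data. Few classes consist of well posed problems only, so one asks how small the set of exceptions is. Smallness can be understood in the sense of category or of measure. In infinite dimensions the usual substitute for measure zero is the notion of *Haar null* set [5, 10].

For finite linear programs all these readings agree. The model is a theorem of Bohnenblust, Karlin and Shapley [4]: the matrix games with unique optimal strategies form an open dense set. Lucchetti, Radrizzani and Villa [11] took up this question for linear programs in which, as in a game, only the matrix can be perturbed. Their exceptional set lies in finitely many algebraic surfaces, and so it is small in every sense.

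Here we let the row and column indices of the matrix run over $[0,1]$. This gives the programs $\mathcal P_A,\mathcal P_A^D$ above, known as general capacity problems [1]. They are equivalent to zero sum games on the unit square. A new issue now comes first: a solution is a measure, and it need not be described by finitely many numbers. We therefore include finite support in the definition of well posedness (Definition 2.1).

Fix smooth positive $b,c$, and let $\mathcal P$ be the open set of continuous kernels for which both problems have solutions. Our main result is the following.

**Theorem 1.1.**

**(a)** *If $2<r<\infty$ and $r$ is not an integer, the well posed kernels form an open dense subset of $\mathcal P\cap\mathcal C^r$, and its complement in $\mathcal P\cap\mathcal C^r$ is Haar null.*

**(b)** *If $0\le r\le2$ or $r=\infty$, every compact subset of $\mathcal C^r$ has a translate made of kernels $A\in\mathcal P$ for which neither $\mathcal P_A$ nor $\mathcal P_A^D$ has a finitely supported solution. So these kernels do not form a Haar null set.*

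By approximation, (a) implies that the well posed kernels are open and dense in $\mathcal P\cap\mathcal C^2$ and in $\mathcal P\cap\mathcal C^\infty$ too. In these two spaces the category statement of the finite theory survives, while the measure statement does not.

Let us comment on the literature. Polynomial games, and more generally games of finite rank, have finitely supported optimal strategies [7, 13]. A rational kernel may have none [8]. Generic uniqueness is known in semi-infinite programming [9], where one problem has finitely many variables. Uniqueness, finite support and nondegeneracy are the standing assumptions under which Wang and Chizat [15] prove exponential convergence of a particle method for games on tori.

The difficulty in (a) is that the random perturbation must be as smooth as the kernel it perturbs, so the kernel can compete with it at every scale. We bound the probability of a solution with $N$ atoms by a Kac–Rice integral. This method is classical [2], and expected numbers of equilibria of finite games were computed in [12]. The use of divided differences near coincident points goes back to Cuzick [6]. What we need is control of all patterns of clustering of the atoms, with a loss only exponential in $N$. This is Lemma 3.3, where the threshold $r=2$ appears.

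## 2 Statement of the Problem and Notations

For $0\le r<\infty$, $\|\cdot\|_r$ is the usual norm of order $r$ on $[0,1]$ or $[0,1]^2$, a Hölder norm when $r$ is not an integer. The closure of the smooth kernels in this norm is $\mathcal C^r$. The space $\mathcal C^\infty$ has its Fréchet topology.

A subset of $\mathcal C^r$ is *Haar null* if it lies in a Borel set all of whose translates are null for some fixed Borel probability measure. Such a set has empty interior. Since the measure is tight, the set cannot contain a translate of every compact set.

For a continuous kernel $K$ and probability measures $\mu,\nu$, put
$$K\nu=\int K(\cdot,t)\,d\nu(t),\qquad \mu K=\int K(s,\cdot)\,d\mu(s).$$
The pair $(\mu,\nu)$ is *optimal* if $\mu$ is carried by the maximizers of $K\nu$ and $\nu$ by the minimizers of $\mu K$. By the minimax theorem, the optimal pairs form a nonempty product of two convex sets. They all give the same value $v(K)=\iint K\,d\mu\,d\nu$.

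Take $K(s,t)=A(s,t)/(c(s)b(t))$. Normalizing $cx$ and $by$ shows that $A\in\mathcal P$ exactly when $v(K)>0$. The solutions are then $x=\mu/(v(K)c)$ and $y=\nu/(v(K)b)$, with $(\mu,\nu)$ optimal. The map $A\mapsto K$ is an automorphism of each $\mathcal C^r$, so we work with $K$.

**Definition 2.1.** A kernel $K\in\mathcal C^2$ is *well posed* if, throughout some $\mathcal C^2$ neighborhood of $K$:

1. there is exactly one optimal pair;
2. both measures are finitely supported, each with a constant number of atoms;
3. the positions and weights of the atoms are Lipschitz functions of the kernel.

We call $A\in\mathcal P$ well posed if the associated $K$ is. This is an open condition.

**Remark 2.2.** We shall use three known facts.

i) Let $r>0$ be noninteger. Suppose the derivatives of each order $a\le\lceil r\rceil$ of functions $g_j$, $j\ge0$, are bounded by $M2^{j(a-r)}$. Then $\|\sum g_j\|_r\le C_rM$. Conversely, a function with $\|g\|_r\le M$ is a sum of smooth $g_j$ whose derivatives of any order $a$ are bounded by $C_{r,a}M2^{j(a-r)}$ (see [14]).

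ii) A section of codimension $k$ of a unit cube has volume at most $2^{k/2}$ [3]. Hence, if $\xi$ is uniform on $[-1,1]^d$ and $L:\mathbb R^d\to\mathbb R^k$ is linear and onto, the density of $L\xi$ is at most $\det(LL^t)^{-1/2}$.

iii) If $K$ is a finite sum of products $f(s)g(t)$ of continuous functions, it has a finitely supported optimal pair, by Carathéodory's theorem [7, 13].

## 3 Properties of Finitely Supported Solutions

In Sections 3 and 4, $r>2$ is noninteger and $n=\lfloor r\rfloor$. Fix a kernel with $\|K\|_r\le M$, and amplitudes $\omega_j\in[\sigma,1]$, where $\sigma>0$. The letter $C$ denotes constants depending only on $r,M,\sigma$.

Fix a smooth $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Set

$$u=\sum_{j\ge0}\omega_j\sum_{i=0}^{2^j}\sum_{l=0}^n\xi_{jil}f_{jil},\qquad f_{jil}(s)=2^{-jr}(2^js-i)^l\chi(2^js-i),\tag{3.1}$$

where the $\xi_{jil}$ are independent and uniform on $[-1,1]$. We call $j$ the *level*. By Remark 2.2 i), $\|u\|_r\le C$. Let $w$ be an independent copy of $u$, and put
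$$K^\xi(s,t)=K(s,t)+u(s)-w(t).$$

Consider points $s_1<\dots<s_p$ and $t_1<\dots<t_q$ of $[0,1]$. Their *type* records $p$, $q$, and which endpoints of $[0,1]$ occur in each family. The other points, and their indices, are called *interior*. Given real weights with $\sum\alpha_i=\sum\beta_j=1$ and real numbers $v,v'$, put

$$\varphi=\sum_j\beta_jK(\cdot,t_j)+u-v,\qquad \psi=\sum_i\alpha_iK(s_i,\cdot)-w-v'.$$

For a fixed type these data form an open set $Z$ of a Euclidean space. Its coordinates are $\alpha_2,\dots,\alpha_p$, $\beta_2,\dots,\beta_q$, $v,v'$ and the interior points.

Let $E:Z\to\mathbb R^{\dim Z}$ list all the values $\varphi(s_i),\psi(t_j)$, together with the derivatives $\varphi'(s_i),\psi'(t_j)$ at interior points. It is a $C^1$ map. The finitely supported optimal pairs of $K^\xi$ correspond to the zeros of $E$ with positive weights and $\varphi\le0\le\psi$.

**Lemma 3.1.** *Almost surely, $DE$ is invertible at every zero of every type, and $K^\xi$ is well posed if it has a finitely supported optimal pair.*

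*Proof.* **Step 1.** Fix a type and a level $j$. Restrict $Z$ to the open set where the points of each family are more than $3\cdot2^{-j}$ apart. Freeze all coefficients of $u,w$ except the vector $\zeta$ of those of level $j$.

Since $n\ge2$, by varying $\zeta$ we can prescribe freely the 2-jets of $\varphi$ at the $s_i$ and of $\psi$ at the $t_i$. So the zero set of $(z,\zeta)\mapsto E$ is a $C^1$ bundle of affine spaces over our open set. Its dimension is that of $\zeta$. By Sard's theorem, almost every $\zeta$ is a regular value of its projection on the space of $\zeta$. This means that $DE$ is invertible at the corresponding zeros.

Consider the part of the bundle where a weight vanishes, or $\varphi''(s_i)=0$ at an interior point, or $\varphi'(s_i)=0$ at an endpoint, or the same happens for $\psi$. The first condition defines a null set of the base, and the others define null sets of each fiber. So this part is null, and its projection is null too.

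There are countably many types and levels, and the exceptional events are $F_\sigma$ sets. By Fubini's theorem, almost surely none of these degeneracies occurs.

**Step 2.** Take a finitely supported optimal pair. Then $\varphi$ has no zero besides the $s_i$, since such a zero could be added with weight $0$. Also $\varphi''<0$ at the interior atoms, and the inward derivative is negative at endpoint atoms. The same holds for $-\psi$.

By the implicit function theorem, the zero of $E$ continues as a $C^1$ function of $K\in\mathcal C^2$. The strict inequalities just listed persist, and so does the positivity of the weights. Hence the continued zero is an optimal pair, and its $\varphi,\psi$ vanish only at the atoms.

Any other optimal pair of the same kernel is carried by these atoms. Since optimal strategies are interchangeable, it gives a zero of $E$ with the same positions. For fixed positions $E$ is affine, and it is injective because $DE$ is invertible. So the two pairs coincide. □

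A *list* is a sequence $z_1\le\dots\le z_k$ in $[0,1]$ in which no value occurs more than twice. Put $\ell_if=f(z_i)$ at a first occurrence and $\ell_if=f'(z_i)$ at a second one. For $i\ge2$ put $\ell_i^0f=\ell_i(f-f(z_1))$.

For two lists $z,z'$ of length $k$, let $B(z,z')$ be the $(k-1)\times(k-1)$ matrix obtained by applying to $K$ the functionals $\ell_i^0$ of $z$ in $s$ and those of $z'$ in $t$. Empty determinants and products equal $1$. Define

$$\theta_\kappa(a)=\min\{1,(\kappa-a+1)_+\},\qquad d_{\kappa,i}=\prod_{h<i,\ z_h\ne z_i}(z_i-z_h)^{\theta_\kappa(i-h)},\qquad D_\kappa(z)=\prod_id_{\kappa,i}.$$

Note that $\sum_{a=1}^l\theta_\kappa(a)=\min(l,\kappa)$.

Given $s=(s_1,\dots,s_p)$ and a set $F$ of interior indices, let $s^F$ be the list in which the points indexed by $F$ are doubled. Let $s^*$ be the list in which all interior points are doubled. For interior $s_i$, let $\delta_1\le\delta_2\le\dots$ be its distances to the entries of $s^*$ different from $s_i$, and put
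$$h_i(s)=\prod_a\delta_a^{\theta_{r-2}(a)}.$$

**Lemma 3.2.**

1. *For a list $z$ of length $k$, the vector $(\ell_1u,\dots,\ell_ku)$ has density at most $C^k/D_r(z)$.*
2. *For lists of length $k$, $|\det B(z,z')|\le C^kk^{k/2}D_{r/2}(z)D_{r/2}(z')$.*
3. *At a zero of $E$ with positive weights, $|\varphi''(s_i)|\le Ch_i(s)$ for interior $i$. The same holds for $\psi$.*

*Proof.* 1. Fix $i$. Put $d=z_i-z_{i-n-1}$ if $i>n+1$, and $d=1$ otherwise. Choose $j$ with $3\cdot2^{-j}\le d<6\cdot2^{-j}$, and an integer $i_0$ nearest to $2^jz_i$. The function

$$f(s)=2^{-jr}\chi(2^js-i_0)\prod_{a=1}^{\min(n,i-1)}2^j(s-z_{i-a})$$

is a combination of the $\omega_jf_{ji_0l}$, $0\le l\le n$, with coefficients bounded by $C$. It is annihilated by $\ell_1,\dots,\ell_{i-1}$, because each earlier entry is a root of the product or lies outside the support. Moreover $\ell_if\ge d_{r,i}/C$.

Keep the finitely many random coefficients used for $i=1,\dots,k$, and condition on the others. Let $L$ be the matrix through which the retained coefficients enter $(\ell_iu)_i$. We have shown that its $i$-th row is at distance at least $d_{r,i}/C$ from the span of the earlier rows. So $\det(LL^t)^{1/2}\ge C^{-k}D_r(z)$, and Remark 2.2 ii) applies.

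2. The number $\kappa=r/2>1$ is not an integer. For $i\ge2$ let $R=\min(i-1,\lceil\kappa\rceil)$, and let $\Delta_i$ be the divided difference on $z_{i-R},\dots,z_i$. Let $\lambda_i$ be $\Delta_i$ multiplied by the nonzero numbers among $z_i-z_{i-a}$, $1\le a\le R$. Then $\lambda_i$ equals $\ell_i^0$ plus a combination of earlier $\ell_h^0$. So we may compute $\det B$ with the $\lambda_i$.

Suppose $\|f^{(a)}\|_0\le2^{j(a-\kappa)}$ for $a\le R$. If $R<\kappa$, then $|\Delta_if|\le2^{j(R-\kappa)}$, and these bounds have sum at most $C$ over $j\ge0$. If $R=\lceil\kappa\rceil$, then $d=z_i-z_{i-R}>0$ and

$$|\Delta_if|\le\min\{2^{j(R-\kappa)},\ 2d^{-1}2^{j(R-1-\kappa)}\}.$$

These bounds have sum at most $Cd^{\kappa-R}$. In both cases $|\lambda_if|\le\varepsilon_{ij}$, where $\sum_j\varepsilon_{ij}\le Cd_{\kappa,i}$.

Write $K=\sum K_j$ as in Remark 2.2 i), and apply this estimate in each variable. With primes referring to $z'$, we get

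$$|(\lambda_i\otimes\lambda'_h)K|\le C\sum_j\varepsilon_{ij}\varepsilon'_{hj}\le Cd_{\kappa,i}\,d'_{\kappa,h}.$$

Hadamard's inequality gives the claim.

3. At such a zero $\|\varphi\|_r\le C$, and $\varphi$ vanishes on $s^*$ with multiplicities. Let $y_1,\dots,y_R$ be the entries at distances $\delta_1,\dots,\delta_R$ from $s_i$. Here $R=n-1$, or $R$ is the number of available entries if that is smaller. Newton's formula gives

$$\tfrac12\varphi''(s_i)=\varphi[s_i,s_i,s_i,y_1,\dots,y_R]\prod_{a\le R}(s_i-y_a).$$

If $R\le n-2$, the divided difference has order at most $n$ and is bounded by $C$. If $R=n-1$, it has order $n+1$, and its nodes span a length between $\delta_R$ and $2\delta_R$. The Hölder continuity of $\varphi^{(n)}$ then bounds it by $C\delta_R^{r-n-1}$. □

The next lemma combines the three estimates.

**Lemma 3.3.** *For every type and every set $F$ of interior indices, the function*

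$$W_F(s)=\frac{D_{r/2}(s^F)^2}{D_r(s^*)}\prod_{i\text{ interior},\ i\notin F}h_i(s)$$

*has integral at most $C^p$ with respect to the interior points.*

*Proof.* Let $\gamma=\min(1,r-2)>0$ and

$$W(s)=\prod_{i=2}^p(s_i-s_{i-1})^{\gamma-1}\prod_{i=3}^p(s_i-s_{i-2})^{-\gamma}.$$

**Step 1.** We show that $W_F\le C^pW$. Give the intervals $Q=[x,x+h]$, with $x\in\mathbb R$ and $0<h<1$, the measure $dQ=h^{-2}dx\,dh$.

The intervals containing two given points at distance $d\in(0,1]$ have measure $\log(1/d)-1+d$. Those containing $s_i$ and at least $a$ entries of $s^*$ different from $s_i$ have measure $\log(1/\delta_a)+O(1)$. Indeed, they contain $s_i$ and have length at least $\delta_a$, while containing $[s_i-\delta_a,s_i+\delta_a]$ is sufficient.

Both $W_F$ and $W$ have $O(p)$ factors with nonzero exponent. Therefore

$$-\log W_F=\int\Phi\,dQ+O(p),\qquad-\log W=\int\Psi\,dQ+O(p),$$

where $\Phi(Q)$ and $\Psi(Q)$ add up the exponents of the factors whose family of intervals includes $Q$.

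Suppose $Q$ contains $m$ interior points $s_i$, of which $f$ are indexed by $F$, and $e\in\{0,1\}$ points $s_i$ that are endpoints. A block of $k$ consecutive entries of a list contributes to $D_\kappa$ the exponent $\sum_{0\le l<k}\min(l,\kappa)$, less one for each doubled point. Each relevant $h_i$ contributes $\min(2m+e,r)-2$. Hence

$$\Phi=\sum_{l<m+e+f}\min(2l,r)-2f+(m-f)\big(\min(2m+e,r)-2\big)-\sum_{l<2m+e}\min(l,r)+m.$$

Rearranging,

$$\Phi+m=\sum_{l<m+e+f}\big[\min(2l,r)-\min(l,r)\big]+\sum_{m+e+f\le l<2m+e}\big[\min(2m+e,r)-\min(l,r)\big].$$

All brackets are nonnegative. If $m\ge1$, the bracket with $l=1$ is at least $1$. If $m\ge2$, the bracket with $l=2$ is at least $\min(4,r)-2\ge\gamma$.

On the other hand, $\Psi=0$ if $m+e\le1$, and $\Psi=1-m-e+\gamma$ otherwise. Since $\gamma\le1$, we have $\Phi\ge\Psi$ in all cases.

**Step 2.** Write $s_i-s_{i-1}=\exp(-y_i)$ with $y_i\ge0$. A sum of two gaps is at least the larger one. So, if all gaps range freely over $(0,1)$, the integral of $W$ is at most

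$$\int\exp\Big(-\gamma\sum_{i=2}^py_i+\gamma\sum_{i=3}^p\min(y_i,y_{i-1})\Big)dy\le\int\exp\Big(-\frac\gamma2\Big(y_2+\sum_{i=3}^p|y_i-y_{i-1}|\Big)\Big)dy\le\Big(\frac4\gamma\Big)^{p-1}.$$

This settles the types with at most one endpoint. If both endpoints occur, some gap is at least $1/p$, and the other gaps serve as coordinates. The factors involving the large gap have product at most $p^2$. The remaining factors form two products of the kind just integrated. Summing over the choice of the large gap ends the proof. □

## 4 Generic Well Posedness

**Theorem 4.1.** *Let $r>2$ be noninteger, $\|K\|_r\le M$ and $0<\sigma\le\omega_j\le1$. Then $K^\xi$ is almost surely well posed. For $N\ge1$, the probability that one of its optimal strategies has at least $N$ atoms is at most $C^N/N!$.*

*Proof.* **Step 1.** Fix a type. We estimate $\det DE$ at a zero with positive weights.

For interior $s_i$ we have $\varphi'(s_i)=0$, so the column of the variable $s_i$ is the sum of two vectors. The first has the single entry $\varphi''(s_i)$, in the row of $\varphi'(s_i)$. The second lies in the rows of $\psi$ and comes from $\alpha_i\partial_sK(s_i,\cdot)$. Split the columns of the $t_j$ in the same way, and expand the determinant by multilinearity.

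A term is specified by the sets $F,F'$ of interior indices for which the second vector is chosen. Every other interior index gives a factor $\varphi''(s_i)$ or $\psi''(t_j)$, and deletes one row and one column. Two blocks remain, and the term vanishes unless they are square, that is,
$$p+|F|=q+|F'|=:k.$$
In each block, subtract the first value row from the other value rows, and expand along the column of $v$ or $v'$. Up to sign, the term equals

$$\prod_{i\in F}\alpha_i\prod_{j\in F'}\beta_j\prod_{i\notin F}\varphi''(s_i)\prod_{j\notin F'}\psi''(t_j)\ \big(\det B(s^F,t^{F'})\big)^2,$$

with products over interior indices.

Parts 2 and 3 of Lemma 3.2 now give $|\det DE|\le J$ at the zero, for a nonrandom continuous function $J$. Part 1 bounds the density of $E(z)$ by
$$\pi(z)=\frac{C^{p+q}}{D_r(s^*)D_r(t^*)}.$$
Together they satisfy

$$J\pi\le\sum_{F,F'}C^kk^k\,W_F(s)\,W_{F'}(t)\prod_{i\in F}\alpha_i\prod_{j\in F'}\beta_j.\tag{4.1}$$

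**Step 2.** Let $Z_+\subset Z$ be the open set where the weights are positive and $|v|,|v'|<C$. For a suitable $C$ it contains all zeros with positive weights.

Suppose $E$ has a zero in $Z_+$ at which $DE$ is invertible. Near this zero $E$ is a diffeomorphism and $|\det DE|\le2J$. A change of variables gives

$$1\le\liminf_{\varepsilon\to0}\ (2\varepsilon)^{-\dim Z}\int_{Z_+}2J(z)\,\mathbf 1\{|E(z)|_\infty<\varepsilon\}\,dz.$$

By Lemma 3.1, Fatou's lemma and Fubini's theorem, an optimal pair of the given type exists with probability at most $2\int_{Z_+}J\pi$.

The integral of $\prod_{i\in F}\alpha_i$ over the simplex is $1/(k-1)!$, and the same holds for $\beta$. By Lemma 3.3, each term of (4.1) therefore has integral at most $C^kk^k/((k-1)!)^2$, which is at most $C^k/k!$ for a larger $C$.

Put $N=\max(p,q)$. Then $N\le k\le2N$, there are at most $4^N$ terms, and there are $O(N)$ types with this value of $N$. Summing, we find that for every $N\ge1$

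$$\mathbb P\big(K^\xi\text{ has a finitely supported optimal pair with }\max(p,q)\ge N\big)\le C^N/N!.\tag{4.2}$$

**Step 3.** It remains to exclude infinite supports. Let $O_N$ be the set of continuous kernels with no optimal pair in which both supports have fewer than $N$ points. Weak* limits preserve optimality and do not increase the number of support points. So $O_N$ is open in the uniform norm.

By mollification and Weierstrass' theorem, there are polynomials $P_i\to K$ uniformly, with $\|P_i\|_r\le C$. By Remark 2.2 iii), each $P_i^\xi$ has a finitely supported optimal pair. Hence (4.2) gives $\mathbb P(P_i^\xi\in O_N)\le C^N/N!$, uniformly in $i$. By Fatou's lemma the same bound holds for $K^\xi$.

Letting $N\to\infty$, we see that $K^\xi$ almost surely has a finitely supported optimal pair. Lemma 3.1 and (4.2) complete the proof. □

The perturbation in Theorem 4.1 has finite Hölder norm, but it need not belong to the separable space $\mathcal C^r$. We now let its amplitudes tend to zero slowly.

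*Proof of Theorem 1.1 (a).* We construct $0=j_1<j_2<\dots$ and set $\omega_j=1/m$ for $j_m\le j<j_{m+1}$.

Suppose $j_1,\dots,j_m$ are chosen. Let $G_m=u-w$ be the perturbation with the amplitudes already fixed for $j<j_m$, and with amplitude $1/m$ for all $j\ge j_m$. Let $d_m(K)$ be the $\mathcal C^2$ distance from $K+G_m$ to the set of kernels that are not well posed. It is 1-Lipschitz in $K$. By Theorem 4.1, it is almost surely positive for each $K$ with $\|K\|_r\le m$.

These kernels form a compact subset of $\mathcal C^2$. So there is $\delta_m>0$ such that

$$\mathbb P(d_m(K)>\delta_m)\ge1-1/m\qquad\text{whenever }\|K\|_r\le m.$$

Since $r>2$, we can choose $j_{m+1}$ so that any change of the amplitudes within $[0,1]$, at levels $j\ge j_{m+1}$, moves the perturbation by less than $\delta_m$ in $\mathcal C^2$.

Let $G$ be the final perturbation. Since $\omega_j\to0$, Remark 2.2 i) shows that its series converges in $\mathcal C^r$, uniformly in the coefficients. So its law is a Borel probability measure on $\mathcal C^r$.

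For $K\in\mathcal C^r$ and every $m\ge\|K\|_r$, the kernel $K+G$ is well posed with probability at least $1-1/m$. Hence it is well posed almost surely. The closed set of kernels that are not well posed is thus Haar null, and its complement is dense. □

## 5 Kernels without Finitely Supported Solutions

We turn to Theorem 1.1 (b). Given a compact set $\mathcal K\subset\mathcal C^r$, we call $K_0\in\mathcal C^r$ *suitable* if, for every $G\in\mathcal K$, all optimal strategies of $K_0+G$ have infinite support. Adding a large constant to $K_0$ makes all the values positive. So it is enough to find a suitable kernel.

Let $\Omega(f,\rho)$ be the largest distance between $f$ and its linear interpolant on an interval of length $\rho$. Suppose $f+g$ attains its maximum at $s$, and $g$ is $\rho$-periodic on $[s-\rho,s+\rho]\subset[0,1]$. Then, with both terms on the right computed on that interval,

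$$g(s)\ge\max g-\Omega(f,\rho).\tag{5.1}$$

To see this, compare $s$ with two maximizers of $g$ that are $\rho$ apart and enclose $s$.

**Proposition 5.1.** *A suitable kernel exists if $0\le r<2$.*

*Proof.* For a kernel $G$, let $\Omega(G,\rho)$ be the supremum of $\Omega$ over its sections in either variable. It is $O(\rho^r\|G\|_r)$, and it is $O(\rho^2)$ for smooth $G$. Hence it is $o(\rho^r)$, uniformly on compact subsets of $\mathcal C^r$.

Take a smooth 1-periodic $h$ with mean zero and all other Fourier coefficients nonzero. Put $H(s,t)=h(s-t)$. If $\nu$ is a probability measure on the circle with at most $k$ support points, then $H\nu$ has mean zero and is not identically zero. By compactness, there is $\gamma_k>0$ such that $\max H\nu\ge\gamma_k$ and $\min\nu H\le-\gamma_k$ for all these $\nu$.

Choose summable $\eta_k>0$ with $2\|h\|_0\sum_{l>k}\eta_l\le\gamma_k\eta_k/10$. Put

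$$K_0=\Lambda\big[(t-\tfrac12)^2-(s-\tfrac12)^2\big]+\sum_{k\ge1}H_k,\qquad H_k=\eta_k\rho_k^r\,h\Big(\frac{s-t}{\rho_k}\Big),$$

where $\frac14\ge\rho_1\ge\rho_2\ge\dots$. The series converges in $\mathcal C^r$.

Fix $\Lambda$ so large that all optimal strategies of all $K_0+G$ are carried by $[\frac14,\frac34]$, whatever the $\rho_k$ are. Then choose the $\rho_k$ successively so that the sum of $G$, the quadratic term and $H_1,\dots,H_{k-1}$ has $\Omega(\cdot,\rho_k)\le a_k/10$, where $a_k=\gamma_k\eta_k\rho_k^r$. It follows that
$$\Omega(K_0+G-H_k,\rho_k)\le a_k/5.$$

Suppose $(\mu,\nu)$ is optimal and $\nu$ has at most $k$ support points. By (5.1), $H_k\nu\ge4a_k/5$ on the support of $\mu$. Since $\min\mu H_k\le0$, (5.1) also gives $\mu H_k\le a_k/5$ on the support of $\nu$. These yield contradictory bounds for $\iint H_k\,d\mu\,d\nu$. The case of a finitely supported $\mu$ is symmetric. □

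For $r=2$, the curvature of $K\nu$ is no longer negligible at small scales. The next construction makes the optimal strategies reduce it at each stage.

**Proposition 5.2.** *A suitable kernel exists if $r=2$.*

*Proof.* Let $\varepsilon>0$ be a small absolute constant. All other constants in this proof are absolute and independent of $\varepsilon$. Put $m_k=18^{-k}$ and $\tau_k=\varepsilon2^{-k}m_k^2$. Multiplying a kernel by a positive number does not change its optimal pairs, so we may assume $\|G\|_2\le\varepsilon\tau_0$ on $\mathcal K$.

**Step 1: the kernel.** We define families $\mathcal U_k$ of $3^k$ disjoint sets, each a finite union of closed intervals, starting from $\mathcal U_0=\{[0,1]\}$.

Given $U\in\mathcal U_k$ and a scale $\rho=\rho_k$, a *window* is an interval $[(10l-4)\rho,(10l+4)\rho]$ contained in $U$, with $l$ an integer. Its *color* is $l$ modulo $3$, and its local coordinate is $y=s/\rho-10l$. Let $U_i$ be the set of points with $0.9\le y\le1.1$ in windows of color $i$. The sets $U_i$ form $\mathcal U_{k+1}$.

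Write $m=m_k/6$ and $\tau'=2^k\tau_{k+1}$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[-3,3]$ and to $0$ outside $(-4,4)$. Define $e=(e_0,e_1,e_2):[0,1]\to\mathbb R^9$ by

$$e_i=\begin{cases}\zeta(y)(1,y,y^2)-m(1,0,1)&\text{on windows of color }i,\\-m(1,0,1)&\text{elsewhere.}\end{cases}$$

Let $R=\zeta(y)\big(\tau'y^4+(|y|-2)_+^4\big)$ on the windows, and $R=0$ elsewhere. Let $H_k$ be the sum over $U\in\mathcal U_k$ of the kernels

$$2^{-k}\rho^2\big[e(s)\cdot e(t)-R(s)+R(t)\big].$$

For $s\notin U$ this summand does not depend on $s$, and likewise for $t$. Hence $\|H_k\|_2=O(2^{-k})$ for small $\rho_k$, and $\|H_k\|_1\to0$ as $\rho_k\to0$. Put

$$K_0=4\tau_0\big[(t-\tfrac12)^2-(s-\tfrac12)^2\big]+\sum_{k\ge0}H_k,\qquad L_k=K_0+G-\sum_{l\ge k}H_l.$$

Since $\mathcal K$ is compact, we can choose the $\rho_k$ successively so small that the series converges in $\mathcal C^2$ and, for all $k$ and $G\in\mathcal K$:

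- $\rho_k/\sqrt{\tau_k}\le\varepsilon|I|$ for each component $I$ of a set in $\mathcal U_k$;
- the second derivatives of $L_k$ vary by at most $\varepsilon\tau_{k+1}$ over distances up to $8\rho_k$;
- $\sum_{l\ge0}\|H_l\|_0\le\varepsilon\tau_0$ and $\sum_{l>k}\|H_l\|_1\le\varepsilon\tau_{k+1}\rho_k^2$.

Let $(\mu,\nu)$ be optimal for $K_0+G$. Put $\varphi=(K_0+G)\nu$ and $\varphi_k=L_k\nu$. Call $U\in\mathcal U_k$ *good* if it has a component $I$ such that

$$U\cap\operatorname{supp}\mu\subset I,\qquad\mu(\text{middle third of }I)\ge m_k,\qquad-12\tau_k\le\varphi_k''\le-4\tau_k\ \text{ on }I,$$

and a component with the same properties for $\nu$ and $-\mu L_k$. The quadratic term of $K_0$ makes $[0,1]$ good.

We claim that a good $U$ has a good $U_i$ such that $U\setminus U_i$ meets both supports. Iterating the claim shows that both supports are infinite.

**Step 2: the choice of a color.** On $I$, the function $\varphi-\varphi_k$ varies by $O(\rho^2)$. Comparing two maximizers of $\varphi$ in $I$ with their midpoint shows that they are $O(\rho/\sqrt{\tau_k})$ apart. So $I\cap\operatorname{supp}\mu$ lies well inside $I$, where $H_k\nu$ is $30\rho$-periodic.

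If two points $s<s'$ of this set satisfied $s'-s\ge31\rho$, concavity and periodicity would give

$$\varphi(s+30\rho)+\varphi(s'-30\rho)-\varphi(s)-\varphi(s')\ge120\tau_k\rho^2-4\varepsilon\tau_{k+1}\rho^2>0.$$

This is impossible, since $s,s'$ maximize $\varphi$. Thus the windows met by $\operatorname{supp}\mu$ are among four consecutive ones, and at most one color is repeated. The same holds for $\nu$. Choose a color $i$ that is repeated for neither.

**Step 3: the moments.** Put $X=\int e\,d\mu$ and $Y=\int e\,d\nu$. On $U$ we have $H_k\nu=2^{-k}\rho^2(Y\cdot e-R)$ up to a constant. By (5.1), every point of $U\cap\operatorname{supp}\mu$ maximizes $Y\cdot e-R$ up to an error $O(\varepsilon m^2)$.

This function is constant off the windows, and $\mu(U)\ge6m$. Hence

$$X\cdot Y-\int R\,d\mu\ge\int(Y\cdot e-R)\,d\mu'-O(\varepsilon m^2)$$

for every probability measure $\mu'$ that gives the windows mass at most $6m$.

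In one window of each color, place masses $m/8,\ 3m/4,\ m/8$ at $y=-2,0,2$, and put the remaining mass off the windows. This gives $\int e\,d\mu'=0$. Varying the nine masses gives every vector of norm at most $c_0m$, for an absolute $c_0>0$, with $\int R\,d\mu'\le16\tau'=O(\varepsilon m^2)$. Therefore

$$X\cdot Y-\int R\,d\mu\ge c_0m|Y|-O(\varepsilon m^2).$$

In the same way $-X\cdot Y-\int R\,d\nu\ge c_0m|X|-O(\varepsilon m^2)$. Adding the two inequalities, we get

$$|X|+|Y|+\int R\,d\mu+\int R\,d\nu=O(\varepsilon m).\tag{5.2}$$

**Step 4: the new curvature.** By Step 2 and (5.2), $\operatorname{supp}\mu$ meets exactly one window of color $i$. Let $\mu_0$ be the restriction of $\mu$ to the part $|y|\le3$ of this window. Since $R\ge\zeta$ where $|y|\ge3$, (5.2) shows that the moments of $\mu_0$ of orders $0,1,2$ are $m(1,0,1)+O(\varepsilon m)$.

On $|y|\le3$ we have

$$2^k\rho^{-2}\varphi_{k+1}=Q(y)-\tau'y^4-(|y|-2)_+^4+O(\varepsilon\tau'),$$

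where $Q$ is a polynomial of degree at most two and the error is in the $C^2$ norm in $y$. The same formula holds for $\varphi$, with the error in the $C^1$ norm.

Replace $\mu_0$ by two equal atoms with the same three moments. They lie at $\pm1+O(\varepsilon)$. The replacement cannot increase the integral of $\varphi$, so $\int y^4d\mu_0\le m+O(\varepsilon m)$. Consequently
$$\int(y^2-1)^2\,d\mu_0=O(\varepsilon m).$$
As the first moment is $O(\varepsilon m)$, the measure $\mu_0$ has mass at least $m/3=m_{k+1}$ within $0.01$ of each of the points $\pm1$.

Take support points $y_\pm$ in these two neighborhoods. The derivative of $\varphi$ vanishes at both, so

$$Q''=4\tau'\,\frac{y_+^3-y_-^3}{y_+-y_-}+O(\varepsilon\tau')\in[3\tau',5\tau'].$$

It follows that $-12\tau_{k+1}\le\varphi_{k+1}''\le-4\tau_{k+1}$ on the part $0.9\le y\le1.1$ of this window.

The same argument applies to $\nu$. So $U_i$ is good, and both supports have a point near $y=-1$, which lies in $U\setminus U_i$. This proves the claim. □

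**Proposition 5.3.** *A suitable kernel exists if $r=\infty$.*

*Proof.* Let $T_l$ be the Chebyshev polynomials transplanted to $[0,1]$, so that $|T_l|\le1$. Expand $G=\sum g_{lh}T_l(s)T_h(t)$. Since $\mathcal K$ is compact in $\mathcal C^\infty$, the numbers

$$\gamma_l=2^{-l}+\sup_{G\in\mathcal K}\sum_h(|g_{lh}|+|g_{hl}|)$$

decay faster than any power of $l$. So $K_0=\sum_{l\ge1}8l^2\gamma_lT_l(s)T_l(t)$ is smooth.

Let $\nu$ be a probability measure with moments $\nu_l=\int T_l\,d\nu$. The function $(K_0+G)\nu$ is constant exactly when

$$\nu_l=-\frac{g_{l0}+\sum_{h\ge1}g_{lh}\nu_h}{8l^2\gamma_l}\qquad(l\ge1).$$

The right side defines a contraction of the unit ball of $\ell^\infty$. Its unique fixed point satisfies $|\nu_l|\le1/(8l^2)$. This is the moment sequence of the measure with the positive density $1+2\sum_{l\ge1}\nu_lT_l$ with respect to the arcsine law.

In the same way we find $\mu$ of full support for which $\mu(K_0+G)$ is constant. The pair $(\mu,\nu)$ is optimal. Any optimal $\nu'$ makes $(K_0+G)\nu'$ constant on $\operatorname{supp}\mu=[0,1]$, so $\nu'=\nu$. Likewise $\mu$ is unique. □

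Propositions 5.1–5.3 prove Theorem 1.1 (b).

## 6 Conclusions

We have considered linear programs indexed by $[0,1]$, with fixed smooth positive $b,c$ and a variable kernel. For $r\in[0,\infty]\setminus\{3,4,5,\dots\}$, finitely supported solutions exist for all solvable problems outside a Haar null subset of $\mathcal C^r$ if and only if $2<r<\infty$. In that case the solutions are also unique and Lipschitz stable outside such a set. The same statements hold for zero sum games on the unit square.

Two questions are not settled here. The first concerns the integers $r\ge3$, where the series (3.1) with amplitudes bounded below is no longer bounded in the norm of order $r$. The second concerns index sets of higher dimension, since Lemmas 3.2 and 3.3 rely on the order of the real line.

## References

[1] E.J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces*, Wiley, Chichester, 1987.

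[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, 2009.

[3] K. Ball, Volumes of sections of cubes and related problems, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, Springer, Berlin, 1989, pp. 251–260.

[4] H.F. Bohnenblust, S. Karlin and L.S. Shapley, Solutions of discrete, two-person games, in *Contributions to the Theory of Games I*, Princeton University Press, 1950, pp. 51–72.

[5] J.P.R. Christensen, On sets of Haar measure zero in abelian Polish groups, *Israel J. Math.* 13 (1972) 255–260.

[6] J. Cuzick, Conditions for finite moments of the number of zero crossings for Gaussian processes, *Ann. Probab.* 3 (1975) 849–858.

[7] M. Dresher, S. Karlin and L.S. Shapley, Polynomial games, in *Contributions to the Theory of Games I*, Princeton University Press, 1950, pp. 161–180.

[8] I. Glicksberg and O. Gross, Notes on games over the square, in *Contributions to the Theory of Games II*, Princeton University Press, 1953, pp. 173–182.

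[9] M.A. Goberna, M.A. López and M.I. Todorov, A generic result in linear semi-infinite optimization, *Appl. Math. Optim.* 48 (2003) 181–193.

[10] B.R. Hunt, T. Sauer and J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992) 217–238.

[11] R. Lucchetti, P. Radrizzani and S. Villa, Generic well posedness in linear programming, *Pac. J. Optim.* 4 (2008) 513–525.

[12] A. McLennan, The expected number of Nash equilibria of a normal form game, *Econometrica* 73 (2005) 141–174.

[13] N.D. Stein, A. Ozdaglar and P.A. Parrilo, Separable and low-rank continuous games, *Internat. J. Game Theory* 37 (2008) 475–504.

[14] H. Triebel, *Theory of Function Spaces*, Birkhäuser, Basel, 1983.

[15] G. Wang and L. Chizat, An exponentially converging particle method for the mixed Nash equilibrium of continuous games, arXiv:2211.01280.
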